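# ASYMPTOTICALLY NONEXPANSIVE MAPPINGS WITHOUT APPROXIMATE FIXED POINTS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a negative answer to the question of whether every asymptotically nonexpansive self-mapping of a bounded, closed, and convex subset of a Banach space has approximate fixed points. For every $L>1$, we construct, on such a set in a separable Banach space, an $L$-Lipschitzian mapping with positive minimal displacement whose iterates are all nonexpansive from some index on. For $L\ge 3$, this index can be taken to be $2$, and the minimal displacement is $1-1/L$ times the diameter, the largest value possible for an $L$-Lipschitzian mapping. In the other direction, we prove that approximate fixed points exist on all such sets, in every Banach space, if the asymptotic constants satisfy $\sum_k(\kappa_k-1)<1/2$. A consequence for regularized schemes for the split common fixed point problem is also given.

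**Keywords.** Approximate fixed point, asymptotically nonexpansive mapping, minimal displacement, Kantorovich metric, split common fixed point problem.

**2020 Mathematics Subject Classification.** 47H09, 47H10, 47J25, 46B20.

## 1. Introduction

Let $K$ be a nonempty convex subset of a real Banach space $E$. Following Goebel and Kirk [1], a mapping $U:K\to K$ is called *asymptotically nonexpansive* with sequence $\{\kappa_k\}\subset[1,\infty)$ if $\kappa_k\to1$ and

$$\|U^kx-U^ky\|\le\kappa_k\|x-y\|,\qquad x,y\in K,\ k\ge1.$$

The number $\inf_{x\in K}\|x-Ux\|$ is the *minimal displacement* of $U$. If it is zero, then $U$ is said to have *approximate fixed points*.

Given a bounded linear operator $A:E_1\to E_2$ and mappings $U$ and $T$ acting in $E_1$ and $E_2$, respectively, the *split common fixed point problem* (SCFP) of Censor and Segal [2] asks for

$$x\in Fix(U)\quad\text{with}\quad Ax\in Fix(T).\tag{1.1}$$

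Tang *et al.* [3] and Wang *et al.* [4] studied (1.1) in Banach spaces for asymptotically nonexpansive $U$. More recently, Mewomo and Taiwo [5] treated asymptotically demicontractive $U$ by means of the regularized scheme

$$\begin{cases}w_k=\alpha_kf(x_k)+(1-\alpha_k)\big(x_k-\gamma_kJ_1^{-1}A^*J_2(I-T)Ax_k\big),\\ x_{k+1}=(1-\tau)w_k+\tau U^kw_k,\end{cases}\tag{1.2}$$

where $f$ is a contraction and $J_1,J_2$ are duality mappings. Among their hypotheses are the summability condition $\sum_k(\kappa_k^2-1)<\infty$ and strong geometric conditions on $E_1$; see Remark 2.1. As is usual, the convergence proof first produces a bounded sequence with

$$\|w_k-Uw_k\|\to0,\tag{1.3}$$

and only then identifies a limit.

For a nonexpansive mapping, the first step needs no geometry. Averaged iterations on a bounded convex set satisfy (1.3) in every Banach space (Ishikawa [6]). For asymptotically nonexpansive mappings, Schu [7] obtained (1.3) from summability and uniform convexity. Any extension of such schemes to general Banach spaces therefore depends on the following question.

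**Question 1.1.** Does every asymptotically nonexpansive self-mapping of a nonempty, bounded, closed, and convex subset of a Banach space have approximate fixed points?

Kohlenbach and Leuştean [8, Section 1] record this question as open, and we know of no later solution. Fixed points exist if the space is uniformly convex [1], is nearly uniformly convex [9], has uniform normal structure [10], or has the super fixed point property for nonexpansive mappings [11]. Khamsi [12] obtained approximate fixed points in bounded hyperconvex metric spaces. On the other hand, Lipschitzian and even uniformly Lipschitzian mappings can have positive minimal displacement [13, 14, 15], but those constructions do not provide constants tending to $1$.

In this paper, we answer Question 1.1 in the negative and give a sufficient condition for a positive answer. The results, all for bounded, closed, and convex sets, are as follows.

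1. For every $L>1$, there is an $L$-Lipschitzian mapping with positive minimal displacement such that $U^k$ is nonexpansive for all large $k$ (Theorem 3.1(a)).
2. For every $L\ge3$, one can have $U^k$ nonexpansive for all $k\ge2$ and minimal displacement $(1-1/L)\operatorname{diam}K$ (Theorem 3.1(b)). This is Goebel's upper bound [13] for arbitrary $L$-Lipschitzian mappings.
3. If $\sum_k(\kappa_k-1)<1/2$, then an implicit regularized scheme produces approximate fixed points in every Banach space (Theorem 3.2).

For $L=3$, the second example has $\sum_k(\kappa_k-1)=2$. Thus summability alone does not suffice in general Banach spaces, whereas a small sum does.

Our convex set consists of probability measures on its own points and one extra atom, and $U$ sends a point to its Dirac measure. Towers of measures with iterated Kantorovich metrics appear in the work of Vershik [16] and of van Breugel and Worrell [17], and the passage to a normed space is that of Arens and Eells [18]. Stretching small distances by a factor $L$ to force a displacement goes back to Goebel's example [13]. The new ingredients are a pair of shortcuts that make the later iterates nonexpansive, and a descent argument showing that these shortcuts create no approximate fixed points.

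Section 2 contains the notation and three auxiliary lemmas. Section 3 gives the construction, the main theorems, and their consequences. Section 4 states what remains open.

## 2. Preliminaries

We write $\operatorname{Lip}(U)$ for the least Lipschitz constant of $U$. Infima over the empty set, and in particular distances to it, are $+\infty$.

**Remark 2.1.** In [5], the space $E_1$ satisfies $\|x+y\|^2\le\|x\|^2+2\langle y,J_1x\rangle+2t^2\|y\|^2$ with $2t^2\le1$. Adding the inequalities for $y$ and $-y$ gives $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2\|y\|^2$. Replacing $(x,y)$ by $(x+y,x-y)$ gives the reverse inequality. Hence $E_1$ is a Hilbert space, and our examples lie outside the setting of [5].

**Lemma 2.1.** [13] *If $K$ is a nonempty, bounded, closed, and convex subset of a Banach space and $U:K\to K$ is $L$-Lipschitzian with $L\ge1$, then $\inf_{x\in K}\|x-Ux\|\le(1-1/L)\operatorname{diam}K$.*

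Fix a symbol $*$. For a set $X$ not containing $*$, let $P_*(X)$ be the convex set of finitely supported probability measures on $X\cup\{*\}$. We regard these measures as formal convex combinations of the Dirac measures $\delta_\xi$, so all integrals below are finite sums.

A pseudometric $\varrho\le1$ on $X$ is always extended to $X\cup\{*\}$ by $\varrho(*,x)=1$ for $x\in X$. The *Kantorovich pseudometric* on $P_*(X)$ is

$$W_\varrho(\mu,\mu')=\min_\gamma\int\varrho(\xi,\eta)\,d\gamma(\xi,\eta),$$

where $\gamma$ runs over the couplings of $\mu$ and $\mu'$. In particular,

$$W_\varrho\le1,\qquad W_\varrho(\mu,\delta_y)=\int\varrho(\xi,y)\,d\mu(\xi),\qquad W_\varrho(\delta_x,\delta_y)=\varrho(x,y).$$

**Lemma 2.2.** (Kantorovich–Rubinstein; see [19]) *For $\mu,\mu'\in P_*(X)$,*

$$W_\varrho(\mu,\mu')=\sup\Big\{\int\phi\,d(\mu-\mu'):\ \phi(*)=0,\ |\phi(\xi)-\phi(\eta)|\le\varrho(\xi,\eta)\text{ for all }\xi,\eta\Big\}.$$

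*In particular, $W_\varrho$ is a jointly convex pseudometric.*

**Lemma 2.3.** *Let $\varrho$ be a pseudometric on $X$, and let $\varrho'\le\varrho$ be a pseudometric on $B\subset X$. Then*

$$G(x,y)=\min\Big\{\varrho(x,y),\ \inf_{p,q\in B}\big[\varrho(x,p)+\varrho'(p,q)+\varrho(q,y)\big]\Big\}$$

*is a pseudometric on $X$, and $G=\varrho'$ on $B$.*

*Proof.* Consider finite chains from $x$ to $y$. A step between two points of $B$ is measured by $\varrho'$, and any other step is measured by $\varrho$. Since $\varrho'\le\varrho$, the part of a chain between its first and last points in $B$ can be replaced by one step without increasing the length. Hence $G(x,y)$ is the infimum of the lengths of these chains, and both assertions follow. □

## 3. Main Results

We begin with the construction. Fix a real number $L>1$ and an integer $m\ge1$. Put $C_t=\emptyset$ for $t<0$ and

$$C_t=P_*(C_{t-1})\quad(t\ge0),\qquad C=\bigcup_{t\ge0}C_t.$$

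Then $C_0=\{o\}$, where $o=\delta_*$. The sets $C_t$ increase, and $C=P_*(C)$. Define the injective mapping

$$U:C\to C,\qquad Ux=\delta_x.$$

We also need truncations $\pi_t:C\to C_t$. Let $\pi_0\equiv o$, and let $\pi_{t+1}x$ be the image of the measure $x$ under $\pi_t$, with $*$ left fixed. By induction, $\pi_t$ is affine and

$$\pi_tx=x\quad(x\in C_t),\qquad \pi_{t+1}U=U\pi_t.\tag{3.1}$$

Let $N_0=d_0=e_0=0$ on $C_0$. For $t\ge1$ and $x,y\in C_t$, define successively

$$N_t(x,y)=W_{e_{t-1}}(x,y),\tag{3.2}$$

$$d_t(x,y)=\min\Big\{N_t(x,y),\ \inf_{a,b\in C_{t-1}}\big[N_t(x,Ua)+d_{t-1}(a,b)+N_t(Ub,y)\big]\Big\},\tag{3.3}$$

$$e_t(x,y)=\min\Big\{1,\ LN_t(x,y),\ \inf_{p,q\in U^mC_{t-m}}\big[LN_t(x,p)+d_t(p,q)+LN_t(q,y)\big]\Big\}.\tag{3.4}$$

These three quantities will become $\|x-y\|$, the common value of $\|U^kx-U^ky\|$ for $k>m$, and $\|Ux-Uy\|$, respectively.

**Lemma 3.1.** *There are pseudometrics $N,d,e\le1$ on $C$ whose restrictions to each $C_t$ are $N_t,d_t,e_t$. They have the following properties.*

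(i) *$N=W_e$. In particular, $N(Ux,Uy)=e(x,y)$.*

(ii) *$d\le N$, $\ d\le e\le LN$, $\ d(Ux,Uy)=d(x,y)$, and $e=d$ on $U^mC$.*

(iii) *If a pseudometric $\varrho$ on $C$ satisfies $\varrho\le\min\{1,LN\}$ on $C$ and $\varrho\le d$ on $U^mC$, then $\varrho\le e$.*

(iv) *Each $\pi_t$ is nonexpansive for $N$, $d$, and $e$.*

(v) *$d(x,Uy)=\inf_{a\in C}\,[N(x,Ua)+d(a,y)]$ for all $x,y\in C$.*

*Proof.* Suppose that $d_{t-1}\le e_{t-1}\le1$ are pseudometrics. Then $N_t\le1$ is a pseudometric, and $N_t(Ua,Ub)=e_{t-1}(a,b)\ge d_{t-1}(a,b)$. By Lemma 2.3, $d_t\le N_t$ is a pseudometric with $d_t(Ua,Ub)=d_{t-1}(a,b)$. A second application of Lemma 2.3 shows that $e_t$ is a pseudometric that equals $d_t$ on $U^mC_{t-m}$. Each term in (3.4) is at least $d_t(x,y)$, so $d_t\le e_t$. By induction, these statements hold for all $t$.

We next show that, for all $r,t\ge0$, the mapping $\pi_t:C_r\to C_t$ is nonexpansive from $N_r,d_r,e_r$ to $N_t,d_t,e_t$, respectively. This is trivial if $r=0$ or $t=0$. Otherwise, assume it for $(r-1,t-1)$. Taking images of couplings under $\pi_{t-1}$ proves it for $N$. Then (3.1) and (3.3) prove it for $d$.

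For $e$, there are two cases. If $t\ge m$, then $\pi_t$ maps $U^mC_{r-m}$ into $U^mC_{t-m}$, and we compare the terms of (3.4). If $t<m$, then $\pi_t$ is constant on $U^mC$, so

$$LN_t(\pi_tx,\pi_ty)\le LN_r(x,p)+LN_r(q,y),\qquad p,q\in U^mC_{r-m},$$

and the assertion follows again.

For $r\le t$, both the inclusion $C_r\to C_t$ and its left inverse $\pi_r$ are therefore nonexpansive. Hence the pseudometrics at different stages agree, and (i), (ii), and (iv) follow. Property (iii) follows from (3.4) and the triangle inequality for $\varrho$.

In (v), the inequality $\le$ follows from (ii). For the converse, the first term of (3.3) for the pair $(x,Uy)$ corresponds to $a=y$. The other terms satisfy

$$N(x,Ua)+d(a,b)+N(Ub,Uy)\ge N(x,Ua)+d(a,y),$$

since $N(Ub,Uy)=e(b,y)\ge d(b,y)$. □

Our aim is to bound $d(x,U^nx)$ from below for a suitable $n$. The next lemma turns a counterexample of least stage into a short closed pseudo-orbit.

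**Lemma 3.2.** *Let $n\ge1$ and $0<c\le1$. Suppose that $d(x,U^nx)<c$ for some $x\in C$, and let $t$ be the least index for which $C_t$ contains such a point. Then $t\ge1$, and there are points $z_j\in C_{t+j}$, $0\le j\le n$, such that*

$$z_n=z_0,\qquad\sum_{j=1}^nN(z_j,Uz_{j-1})<c.$$

*Proof.* Since $N(o,Ua)=1$ for all $a$, Lemma 3.1(v) gives $d(o,U^no)=1$. Thus $t\ge1$.

Take $x\in C_t$ with $d(x,U^nx)<c$. Applying Lemma 3.1(v) $n$ times, we find $y_n=x,y_{n-1},\dots,y_0$ with

$$\Sigma+d(y_0,x)<c,\qquad\text{where }\ \Sigma=\sum_{j=1}^nN(y_j,Uy_{j-1}).$$

By (3.1) and Lemma 3.1(iv), we may replace $y_j$ by $\pi_{t+j}y_j$, and so assume that $y_j\in C_{t+j}$. Lemma 3.1(ii) gives $d(x,U^ny_0)\le\Sigma$.

Suppose that $d(y_0,x)<N(y_0,x)$. By (3.3), there is $b\in C_{t-1}$ with $\Sigma+d(y_0,Ub)+d(Ub,x)<c$. Since $U$ preserves $d$,

$$d(b,U^nb)=d(Ub,U^{n+1}b)\le d(Ub,x)+d(x,U^ny_0)+d(y_0,Ub)<c.$$

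This contradicts the minimality of $t$. Hence $d(y_0,x)=N(y_0,x)$, and the points $z_j=y_j$ for $j<n$ and $z_n=y_0$ have the required properties. □

From now on, $\operatorname{dist}$ refers to $N$. For $x\in C$ and $D\subset C$, put

$$s(x)=\operatorname{dist}(x,U^mC),\qquad\phi_D(x)=\min\{1,\ L\operatorname{dist}(x,D),\ Ls(x)\},\qquad\phi_D(*)=0.$$

**Lemma 3.3.** *For all $x\in C$ and $D\subset C$, we have $\operatorname{dist}(x,P_*(D))\ge\int\phi_D\,dx$.*

*Proof.* The function $\phi_D$ takes values in $[0,1]$, is $L$-Lipschitzian for $N$, and vanishes on $U^mC$. By Lemma 3.1(iii), it is $1$-Lipschitzian for $e$ on $C$, and hence on $C\cup\{*\}$. It also vanishes on $D\cup\{*\}$. The assertion follows from $N=W_e$ and Lemma 2.2. □

**Lemma 3.4.** *If $L\ge3$ and $m=1$, then $d(x,Ux)\ge1-1/L$ for all $x\in C$.*

*Proof.* Put $c=1-1/L$ and suppose that the assertion fails. Lemma 3.2 with $n=1$ gives $t\ge1$ and $z\in C_t$ such that

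$$N(z,Uz)<c,\qquad d(b,Ub)\ge c\quad\text{for all }b\in C_{t-1}.\tag{3.5}$$

Write $s=s(z)$. We first show that $s<1/L$. Suppose that $s\ge1/L$. If $\operatorname{dist}(z,C_k)\ge1/L$, then $\phi_{C_k}(z)=1$, and Lemma 3.3 gives $\operatorname{dist}(Uz,C_{k+1})\ge1$. Therefore $\operatorname{dist}(z,C_{k+1})>1-c=1/L$. Starting from $k=-1$, we arrive at $\operatorname{dist}(z,C_t)>0$, which is absurd.

Let $\eta>0$, and choose $b$ with $N(z,Ub)\le s+\eta$. Replacing $b$ by $\pi_{t-1}b$, we may assume that $b\in C_{t-1}$. By (3.5),

$$d(b,z)\ge d(b,Ub)-N(Ub,z)\ge c-s-\eta.$$

Since $d\le N$ and $N(q,z)\ge s$ for $q\in UC$, formula (3.4) yields

$$e(b,z)\ge\min\{1,\ Ld(b,z),\ d(b,z)+(L-1)s\}.$$

Moreover, $N(z,Uz)\ge N(Ub,Uz)-N(z,Ub)\ge e(b,z)-s-\eta$. Letting $\eta\to0$, we obtain

$$N(z,Uz)\ge\min\{1-s,\ Lc-(L+1)s,\ c+(L-3)s\}.$$

As $s<1/L$ and $L\ge3$, the first and third terms are at least $c$. The second is at least $L-2-1/L\ge c$. This contradicts (3.5). □

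When $L$ is close to $1$, a single step does not expand enough for this argument. We therefore accumulate the expansion along a long pseudo-orbit.

**Lemma 3.5.** *Let $L>1$, let $n\ge8L/(L-1)^2$ be an integer, and let $m=2n+1$. Then $d(x,U^nx)\ge1/4$ for all $x\in C$.*

*Proof.* Suppose not. Take $t$ and $z_0,\dots,z_n$ from Lemma 3.2 with $c=1/4$. Then all $z_j$ belong to $C_{t+n}$, and

$$\sum_{j=1}^n\int e(\xi,z_{j-1})\,dz_j(\xi)<\frac14.\tag{3.6}$$

We shall find $w\in C_{t-1}$ with $d(w,U^nw)<1/4$, contrary to the choice of $t$.

To each atom $\xi$ of $z_j$, we attach a pair $(\lambda_{j,\xi},\mu_{j,\xi})$ of one of the following types:

- (I) $(0,1)$;
- (II) $(N(\xi,z_{j-1}),\,0)$;
- (III) $(N(\xi,p)+N(q,z_{j-1}),\ d(p,q))$ for some $p,q\in U^mC$.

The atom $*$ always has type (I). By (3.4), the pair can be chosen so that $L\lambda_{j,\xi}+\mu_{j,\xi}$ is arbitrarily close to $e(\xi,z_{j-1})$.

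Let $\lambda_j$ and $\mu_j$ be the means of these numbers with respect to $z_j$, and let $\theta_j\le\mu_j$ be the mass of the atoms of type (I). Put $\lambda=\sum_{j=1}^n\lambda_j$ and $\mu=\sum_{j=1}^n\mu_j$. By (3.6), we can make the choices so that

$$L\lambda+\mu<\frac14,\qquad\text{and hence}\qquad\sum_{j=1}^n\theta_j<\frac14,\qquad\prod_{j=1}^n(1-\theta_j)>\frac34.\tag{3.7}$$

Extend the points $z_j$ and all these data $n$-periodically to $j\in\mathbb Z$.

Let $D\subset C$. An atom of type (II) or (III) satisfies $\phi_D(\xi)\ge\phi_D(z_{j-1})-L\lambda_{j,\xi}$. For type (II), this is the Lipschitz property of $\phi_D$. For type (III), the right-hand side is nonpositive, because $\lambda_{j,\xi}\ge s(z_{j-1})$. Lemma 3.3 therefore gives

$$\operatorname{dist}(z_j,P_*(D))\ge(1-\theta_j)\,\phi_D(z_{j-1})-L\lambda_j.\tag{3.8}$$

We divide the rest of the proof into three steps.

**Step 1.** *There is an index $j$ with $s(z_j)\le2\lambda$.*

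Put $s_*=\min\{1/L,\ \min_js(z_j)\}$. We may assume that $s_*>0$. For $k\ge-1$, let

$$r_k=\min\{s_*,\ \operatorname{dist}(z_k,C_k)\}.$$

Then $r_{-1}=s_*$, and $r_k=0$ for $k\ge t+n$. Let $h$ be the last index with $r_h=s_*$. For $k>h$, we have $r_k=\operatorname{dist}(z_k,C_k)$ and $\phi_{C_{k-1}}(z_{k-1})\ge Lr_{k-1}$. Thus (3.8) with $D=C_{k-1}$ yields

$$r_{k-1}\le\frac{r_k/L+\lambda_k}{1-\theta_k},\qquad k>h.$$

Note that $L^n\ge1+n(L-1)\ge9$. Using the last display for $k=h+1,\dots,h+n$, together with (3.7), we get

$$s_*\le\frac43\big(L^{-n}r_{h+n}+\lambda\big)\le\frac43\Big(\frac{s_*}9+\lambda\Big).$$

Hence $s_*\le2\lambda<1/L$, which proves the claim.

**Step 2.** *There is an index $j$ with $\operatorname{dist}(z_j,U^{n+1}C)\le(L-1)\lambda/2$.*

Shift the indices so that $s(z_n)\le2\lambda$, and put

$$\sigma_j=\operatorname{dist}(z_j,U^{n+1+j}C),\qquad0\le j\le n.$$

Since $m=2n+1$, we have $\sigma_n\le2\lambda$. For $1\le j\le n$, the set $D=U^{n+j}C$ contains $U^mC$, and $UD\subset P_*(D)$. So (3.8) gives

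$$(1-\theta_j)\min\{1,L\sigma_{j-1}\}\le\sigma_j+L\lambda_j.\tag{3.9}$$

In particular, $\min\{1/L,\sigma_{j-1}\}\le(\sigma_j+\lambda_j)/(1-\theta_j)$. By backward induction and (3.7),

$$\sigma_j\le\frac{2\lambda+\sum_{i=j+1}^n\lambda_i}{\prod_{i=j+1}^n(1-\theta_i)}\le4\lambda<\frac1L,\qquad0\le j\le n.$$

Consequently, (3.9) implies $L\sigma_{j-1}\le\sigma_j+L\lambda_j+4L\lambda\theta_j$. Summing over $j$, we obtain

$$(L-1)\sum_{j=0}^{n-1}\sigma_j\le\sigma_n+L\lambda+L\lambda\le4L\lambda.$$

Thus some $\sigma_j$ is at most $4L\lambda/(n(L-1))\le(L-1)\lambda/2$. Since $U^{n+1+j}C\subset U^{n+1}C$, the claim follows.

**Step 3.** *There is $w\in C_{t-1}$ with $d(w,U^nw)<1/4$.*

Shift the indices again so that the point found in Step 2 is $z_0$. By (3.7), there is $w\in C$ such that $\sigma=N(z_0,U^{n+1}w)$ satisfies

$$\lambda+\mu+2\sigma<\frac14.\tag{3.10}$$

Since $z_0\in C_{t+n}$, replacing $w$ by $\pi_{t-1}w$ does not increase $\sigma$. We may therefore assume that $w\in C_{t-1}$.

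Write $\bar\xi=\xi$ for $\xi\in C$ and $\bar *=o$. The barycenter mapping $F:C\to C$, $Fx=\int\bar\xi\,dx(\xi)$, is affine and satisfies $FU=I$. For $0\le j\le n$, define the jointly convex pseudometrics

$$\varrho_j(x,y)=W_d(F^jx,F^jy)\le1.$$

We claim that

$$\varrho_j=d\ \text{ on }U^mC,\qquad\varrho_j\le N\ \text{ on }C.\tag{3.11}$$

The equality holds because $F^jU^ma=\delta_{U^{m-j-1}a}$ and $U$ preserves $d$. For the inequality, we have $\varrho_0=W_d\le W_e=N$. If $j<n$ and $\varrho_j\le N$, then $\varrho_j\le e$ by Lemma 3.1(iii). For any coupling $\gamma$ of $x$ and $y$, convexity then gives

$$\varrho_{j+1}(x,y)=\varrho_j(Fx,Fy)\le\int\varrho_j(\bar\xi,\bar\eta)\,d\gamma\le\int e(\xi,\eta)\,d\gamma.$$

So $\varrho_{j+1}\le N$, and (3.11) is proved.

By (3.11), an atom $\xi$ of $z_j$ of any of the three types satisfies $\varrho_{j-1}(\bar\xi,z_{j-1})\le\lambda_{j,\xi}+\mu_{j,\xi}$. Note that the factor $L$ is absent here. By convexity,

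$$W_d(F^jz_j,F^{j-1}z_{j-1})=\varrho_{j-1}(Fz_j,z_{j-1})\le\lambda_j+\mu_j,\qquad1\le j\le n.$$

Adding these inequalities and using $z_n=z_0$, we find that $W_d(F^nz_0,z_0)\le\lambda+\mu$. Also, by (3.11),

$$W_d(F^nz_0,\delta_w)=\varrho_n(z_0,U^{n+1}w)\le\sigma,\qquad W_d(z_0,\delta_{U^nw})=\varrho_0(z_0,U^{n+1}w)\le\sigma.$$

The triangle inequality and (3.10) now give

$$d(w,U^nw)=W_d(\delta_w,\delta_{U^nw})\le\lambda+\mu+2\sigma<\frac14.$$

This is the required contradiction. □

**Theorem 3.1.** *For each of the following two statements, there are a separable real Banach space $E$, a closed convex set $K\subset E$ of diameter $1$, and an $L$-Lipschitzian mapping $U:K\to K$ for which it holds.*

(a) *Given $L>1$ and $n=\lceil8L/(L-1)^2\rceil$, the iterate $U^k$ is nonexpansive for every $k\ge2n+2$, and*

$$\inf_{x\in K}\|x-Ux\|\ge\frac1{4n}.$$

(b) *Given $L\ge3$, the iterate $U^k$ is nonexpansive for every $k\ge2$, and*

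$$\inf_{x\in K}\|x-Ux\|=1-\frac1L.$$

*In both cases, $U$ is asymptotically nonexpansive and has no approximate fixed points.*

*Proof.* Carry out the construction with $m=2n+1$ in case (a) and with $m=1$ in case (b). On the vector space of finitely supported real measures on $C\cup\{*\}$, define the seminorm

$$\|v\|=\sup\Big\{\int\phi\,dv:\ \phi(*)=0,\ \phi\text{ is $1$-Lipschitzian for }e\Big\}.$$

By Lemma 2.2, $\|x-y\|=N(x,y)$ for $x,y\in C$. Let $E$ be the completion of the quotient by the null space, and let $K$ be the closure of the image of $C$. Then $K$ is closed and convex. It has diameter $1$, since $N\le1$ and $N(o,Uo)=1$.

If $C_t$ is separable for $N$, then it is separable for $e\le LN$, and so $C_{t+1}$ is separable for $W_e=N$. By induction, $C$ is separable, and hence so is $E$.

By Lemma 3.1, for $x,y\in C$ and $k>m$,

$$\|Ux-Uy\|=e(x,y)\le L\|x-y\|,$$

$$\|U^kx-U^ky\|=e(U^{k-1}x,U^{k-1}y)=d(x,y)\le\|x-y\|.$$

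Thus $U$ passes to the quotient and extends to $K$ with the same Lipschitz bounds.

In case (a), Lemma 3.5 gives

$$\|x-Ux\|\ge d(x,Ux)\ge\frac1n\,d(x,U^nx)\ge\frac1{4n},\qquad x\in C.$$

In case (b), Lemma 3.4 gives $\|x-Ux\|\ge1-1/L$ on $C$. Both bounds extend to $K$ by continuity. Equality in (b) follows from Lemma 2.1. □

**Remark 3.1.** By the Banach–Mazur theorem, the sets $K$ can be taken to lie in $C[0,1]$.

We now show that no such example exists if the total excess of the constants over $1$ is small. The proof is a maximum principle for the distances $\|x-U^kx\|$. Arguments of this kind were used for commuting nonexpansive mappings by Suzuki [20].

**Theorem 3.2.** *Let $K$ be a nonempty, bounded, closed, and convex subset of a real Banach space. Let $U:K\to K$ be asymptotically nonexpansive with sequence $\{\kappa_k\}$ satisfying*

$$S:=\sum_{k=1}^\infty(\kappa_k-1)<\frac12.$$

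*Fix $u\in K$. For each integer $\nu\ge2$, put $\varepsilon_\nu=\nu^{-1}+\sum_{k\ge\nu}(\kappa_k-1)$ and $a_\nu=\varepsilon_\nu/\nu^3$. Then the equation*

$$x_\nu=a_\nu u+(1-a_\nu)\frac1{\nu^3}\sum_{j=\nu}^{\nu+\nu^3-1}U^jx_\nu\tag{3.12}$$

*has a unique solution $x_\nu\in K$, and $\|x_\nu-Ux_\nu\|\to0$.*

*Proof.* After scaling, we may assume that $\operatorname{diam}K\le1$. Fix $\nu$ and write

$$M=\nu^3,\qquad\varepsilon=\varepsilon_\nu<1,\qquad\Lambda=\{\nu,\dots,\nu+M-1\},\qquad V=\frac1M\sum_{j\in\Lambda}U^j.$$

Since $\operatorname{Lip}(V)\le1+\varepsilon/M=1+a_\nu$, the right-hand side of (3.12) is a strict contraction of $K$. Its unique fixed point $x=x_\nu$ satisfies $\|x-Vx\|\le\varepsilon/M$.

Put $\kappa_0=1$ and $g(k)=\|x-U^kx\|/\kappa_k\in[0,1]$, so that $g(0)=0$. For $k\ge1$ and $j\in\Lambda$,

$$\|U^jx-U^kx\|\le\kappa_k\kappa_j\|x-U^{|j-k|}x\|\le\kappa_k\big(\kappa_{|j-k|}\,g(|j-k|)+\kappa_j-1\big).$$

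Summing over $j\in\Lambda$ and using the bound on $\|x-Vx\|$, we get

$$Mg(k)\le2\varepsilon+\sum_{j\in\Lambda}\kappa_{|j-k|}\,g(|j-k|).\tag{3.13}$$

Let $b=\max_{k\in\Lambda}g(k)$. If $1\le k<\nu$, the numbers $j-k$ in (3.13) are distinct and positive, and at most $\nu-1$ of them lie outside $\Lambda$. Hence $Mg(k)\le2\varepsilon+S+\nu-1+Mb$, and so

$$g(k)\le b+\eta\quad(1\le k<\nu),\qquad\text{where }\ \eta=\frac{\nu+2}M.\tag{3.14}$$

Now take $k\in\Lambda$ with $g(k)=b$. The term $j=k$ in (3.13) vanishes. The other $M-1$ numbers $|j-k|$ lie in $\{1,\dots,M-1\}$, and each value occurs at most twice. Since every $\kappa_i$ is less than $3/2$, (3.13) and (3.14) yield

$$Mb\le2\varepsilon+(M-1+2S)\,b+3\nu\eta.$$

Thus $b\le(2\varepsilon+3\nu\eta)/(1-2S)$. By (3.14) with $k=1$,

$$\|x_\nu-Ux_\nu\|\le\frac32\Big(\frac{2\varepsilon+3\nu\eta}{1-2S}+\eta\Big).$$

As $\nu\to\infty$, both $\varepsilon$ and $\nu\eta$ tend to $0$. This completes the proof. □

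We turn to consequences of Theorem 3.1. In the space $E$, the point $o$ is the origin, and the multiples of $C-C$ form a dense subspace. By Lemma 3.1(iv), the affine mappings $\pi_t$ therefore extend to linear operators $\Pi_t$ on $E$. By (3.1) and density,

$$\|\Pi_t\|\le1,\qquad\Pi_0=0,\qquad\Pi_tv\to v\ \ (v\in E),\qquad\Pi_tK\subset K,\qquad\Pi_{t+1}U=U\Pi_t\ \text{ on }K.\tag{3.15}$$

The first corollary shows that uniform convexity in the Goebel–Kirk theorem cannot be replaced by strict convexity, even if only approximate fixed points are sought.

**Corollary 3.1.** *Let $E,K,U$ be as constructed in Theorem 3.1, and let $\{\varepsilon_k\}$ be any sequence of positive numbers. There is an equivalent strictly convex norm on $E$ in which $U$ has positive minimal displacement and each $U^k$ is $(1+\varepsilon_k)\operatorname{Lip}(U^k)$-Lipschitzian, where $\operatorname{Lip}$ refers to the original norm. In particular, Question 1.1 has a negative answer among strictly convex spaces, even if $\sum_k(\kappa_k^2-1)<\infty$.*

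*Proof.* We use the standard device of adding a Hilbertian term to the norm. Since $E$ is separable, there is an injective linear operator $Q:E\to\ell_2$ with $\|Q\|\le1$. Put $c_t=2^{-t}\min\{1,\varepsilon_1,\dots,\varepsilon_t\}$ and

$$|v|^2=\|v\|^2+\sum_{t\ge1}c_t\|Q\Pi_tv\|^2.$$

By (3.15), the sum is a bounded positive definite quadratic form. Hence $|\cdot|$ is an equivalent strictly convex norm. It dominates $\|\cdot\|$, so the minimal displacement remains positive.

If $v=U^kx-U^ky$, then (3.15) gives $\Pi_tv=0$ for $t\le k$. Therefore $|v|^2\le(1+\varepsilon_k)\|v\|^2$, and the Lipschitz bound follows. □

The second corollary concerns the common approximate fixed point problem discussed in [21].

**Corollary 3.2.** *For each $c<1$, there are commuting nonexpansive self-mappings $S_1,S_2$ of a closed convex set $K\subset C[0,1]$ of diameter $1$ such that $\|S_1x-S_2x\|\ge c$ for all $x\in K$.*

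*Proof.* Take $S_1=U^2$ and $S_2=U^3$ in Theorem 3.1(b), with $L\ge3$ and $1-1/L\ge c$, and use Remark 3.1. □

**Split Common Fixed Point Problem.** Convergence theorems for (1.1) assume that a solution exists. We show that this assumption does not remove the obstruction. Take $T=I$, so that the term of (1.2) containing the duality mappings is absent. The scheme then makes sense on any convex set and reads

$$w_k=\alpha_kf(x_k)+(1-\alpha_k)x_k,\qquad x_{k+1}=(1-\tau)w_k+\tau U^kw_k.\tag{3.16}$$

**Theorem 3.3.** *There are a bounded, closed, and convex subset $\widehat K$ of a Banach space, a nonempty closed convex set $K_0\subset\widehat K$, and a mapping $\widehat U:\widehat K\to\widehat K$ with the following properties.*

(a) *$\widehat U$ is $3$-Lipschitzian, $\widehat U^k$ is nonexpansive for all $k\ge2$, and $\widehat U$ has exactly one fixed point $x^*$.*

(b) *$\widehat UK_0\subset K_0$, and every $x\in K_0$ satisfies $\|x-\widehat Ux\|\ge2/3$ and $\|x-x^*\|\ge1/6$.*

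*Consequently, these two bounds hold along every iteration that starts from points of $K_0$ and uses only convex combinations and powers of $\widehat U$. This includes (3.16) for $\widehat U$, with $x_1\in K_0$, $f(K_0)\subset K_0$, and arbitrary $\alpha_k,\tau\in[0,1]$.*

*Proof.* Let $E,K,U$ be as constructed in Theorem 3.1(b) with $L=3$. In $\ell_\infty(E)$, let $\widehat K$ be the set of all sequences with entries in $K$, and put

$$\widehat U(y_0,y_1,\dots)=(o,Uy_0,Uy_1,\dots).$$

Then $\operatorname{Lip}(\widehat U^k)\le\operatorname{Lip}(U^k)$ for all $k$, and the only fixed point is $x^*=(o,Uo,U^2o,\dots)$. This proves (a).

By (3.15), the mapping $\iota v=(\Pi_tv)_{t\ge0}$ is a linear isometry, $\iota K\subset\widehat K$, and $\iota U=\widehat U\iota$ on $K$. Hence $K_0=\iota K$ is closed, convex, and invariant. For $x\in K_0$,

$$\frac23\le\|x-\widehat Ux\|\le4\|x-x^*\|.$$

This proves (b). The iterations described in the statement never leave $K_0$. □

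## 4. Conclusion

We showed that an asymptotically nonexpansive self-mapping of a bounded, closed, and convex set can have positive minimal displacement. This can happen when $\operatorname{Lip}(U)$ is arbitrarily close to $1$ and all large iterates are nonexpansive. For $L\ge3$, nonexpansiveness of every iterate after the first does not improve Goebel's bound. We also proved that approximate fixed points always exist on such sets if $\sum_k(\kappa_k-1)<1/2$.

Three questions are not settled here. First, the largest constant that can replace $1/2$ in this existence statement lies in $[1/2,2]$, and we have not determined it. Second, the intermediate iterates in Theorem 3.1(a) are only shown to be $L^k$-Lipschitzian, and we do not know whether examples exist with $\sup_k\kappa_k$ arbitrarily close to $1$. Third, we make no claim about weakly compact sets or reflexive spaces.
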